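# Multitask Robustness One Row at a Time: An Elementary Proof for Gaussian Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Daras, Raoof, Gkalitsiou and Dimakis that an additional Gaussian task makes a shared linear representation more robust to large weight noise. The original argument combines eigenvalue interlacing with concentration of the extreme singular values of a Gaussian matrix. Ours uses one trace computation and the tails of a chi-square variable, and it gives an explicit noise threshold. We also show that the originally stated failure probability, $\exp(-\Omega(\sqrt d))$, is false for some parameters. Our proof yields it in every regime where it is true.

## 1 Introduction

Daras et al. [1] observed that networks trained on several tasks or languages tolerate damage to their weights better than comparable single-task networks. They explain this with a linear model in which $T$ task vectors in $\mathbb R^d$ share a $k$-dimensional representation. Their main result [1, Theorem 2.7] concerns independent Gaussian tasks with $d=\Omega(T^3)$. It states that, with probability $1-\exp(-\Omega(\sqrt d))$, passing from $t$ to $t+1$ tasks lowers the average error at all sufficiently high noise levels.

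Their proof confines the whole spectrum of the task matrix to a short interval, using a theorem from random matrix theory. Much less is needed. A new task adds one row and one column to the Gram matrix of the tasks. It suffices that each row of this matrix is close to the corresponding row of the identity, and a row is controlled by two chi-square variables.

**Our Contributions:** We prove the theorem from first principles, without interlacing, extreme singular value estimates or a covering argument. The proof gives the threshold $\sigma_{\rm thres}=2\sqrt{(t+1)/k}$ and a deterministic diversity condition that applies to arbitrary tasks.

We also correct the probability in the statement. Under $d=\Omega(T^3)$, the bound $\exp(-\Omega(\sqrt d))$ holds if and only if $d=\Omega((t/k)^4)$. In the remaining range we find the exponent up to a constant factor. Finally, a short supplement relaxes the cubic hypothesis on $d$ to a quadratic one.

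## 2 Theoretical Analysis

**Building intuition.** Sensitivity to noise is measured by $S_t/t$, where $S_t$ is the sum of the $k$ largest eigenvalues of the Gram matrix of the first $t$ tasks. If these tasks are orthonormal, then $S_t=k$. Add a unit vector whose inner products with them form a vector $b$. The new eigenvalues are $1+\|b\|,1,\dots,1,1-\|b\|$, so $S_{t+1}=k+\|b\|$. Sensitivity drops exactly when $\|b\|<k/t$. For Gaussian tasks $\|b\|\approx\sqrt{t/d}$, which suggests taking $d$ of order $t^3$.

The same example shows what can go wrong. A new task that is orthogonal to the others, but has squared length above $1+k/t$, increases sensitivity. This event limits the probability of success.

**Analysis.** We use the model of [1]. Throughout, $1\le k\le t<T<d$, so that both models being compared have rank-$k$ solutions. The matrix $C\in\mathbb R^{d\times T}$ has columns $c_1,\dots,c_T$, and $C_t$ consists of the first $t$ of them. Listing eigenvalues in decreasing order, put

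$$
G_t=C_t^\top C_t,\qquad S_t=\sum_{i=1}^k\lambda_i(G_t),\qquad R(t)=\frac{S_t}{t}.
$$

**Definition 2.1 (SVD solution and error).** Let $U_k\Sigma_kV_k^\top$ be a rank-$k$ truncated SVD of $C_t$. The representation is $W=U_k^\top\in\mathbb R^{k\times d}$, and the task heads are the columns of $\Gamma=\Sigma_kV_k^\top\in\mathbb R^{k\times t}$. Let $N\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,\sigma^2)$ entries. The average error on an input $x$ is

$$
\overline{\mathrm{MSE}}^{\,t,\sigma^2}(x)=\frac1t\,\mathbb E_N\big\|\Gamma^\top(W+N)x-C_t^\top x\big\|^2 .
$$

The quantity $R(t)$ is called the robustness slope in [1]. The following variant of [1, Theorem 2.5] shows that it controls the error from both sides.

**Proposition 2.2 (Error under additive noise).** *For every task matrix and every unit vector $x$,*

$$
\sigma^2R(t)\ \le\ \overline{\mathrm{MSE}}^{\,t,\sigma^2}(x)\ \le\ \Big(\sigma^2+\frac1k\Big)R(t). \tag{1}
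$$

**Connection with task diversity.** We measure the distance of the tasks from an orthonormal system row by row. Define

$$
\Delta=\max_{i\le t+1}\|(G_{t+1}-I)e_i\|,\qquad q=\frac{k^2}{t^2}\cdot\frac{t-k+1}{t}.
$$

Since $k(t-k+1)\ge t$, we have $k/t^2\le q\le1$. We will show that the new task lowers the slope whenever $\Delta\le\sqrt q/5$, and that Gaussian tasks meet this condition.

**Theorem 2.3.** *Let $C$ have independent $\mathcal N(0,1/d)$ entries, with $d\ge1600\,T^3$. With probability at least $1-\exp(-dq/800)$,*

$$
\overline{\mathrm{MSE}}^{\,t+1,\sigma^2}(x)<\overline{\mathrm{MSE}}^{\,t,\sigma^2}(x)
\quad\text{for all }x\ne0\text{ and all }\sigma\ge\sigma_{\rm thres}=2\sqrt{\frac{t+1}{k}}. \tag{2}
$$

*In particular, the failure probability is $\exp(-\Omega(\sqrt d))$ whenever $d=\Omega((t/k)^4)$.*

The last condition is absent from [1], but it is necessary for every choice of threshold.

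**Proposition 2.4.** *Let $C$ have independent $\mathcal N(0,1/d)$ entries, and suppose that $\eta=\max\{k/t,\,11\sqrt{t/d}\}\le1/2$. Then*

$$
\Pr[R(t+1)>R(t)]\ge\tfrac14\exp(-20d\eta^2).
$$

*On this event, the inequality in (2) is reversed for all sufficiently large $\sigma$.*

**Remark 2.5 (Comparison with the original statement).** Let $d\to\infty$ with $d=\Omega(T^3)$. If $k>t/2$, the condition $d=\Omega((t/k)^4)$ is automatic. If $k\le t/2$, then $dq$ and $d\eta^2$ both have order $dk^2/t^2$, so our exponent is optimal up to a constant. It is $\Omega(\sqrt d)$ exactly when $d=\Omega((t/k)^4)$.

For example, take $k=1$, $t=T-1$ and $d=\Theta(T^3)$. The failure probability is then at least $\exp(-O(d^{1/3}))$, contrary to the statement in [1]. If the constant in that statement's exponent is instead allowed to depend on $T$, it follows from Theorem 2.3 with no extra condition.

**Remark 2.6.** The proof uses only $d\ge1600\,t^3$. Under the hypothesis of Theorem 2.3, a union bound gives (2) for all $k\le t<T$ at once, except with probability $T\exp(-d/(800T^2))$. As in the proof in [1], the constant in $d=\Omega(T^3)$ is taken large. Appendix B shows that any positive constant will do.

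## 3 Related Work

**Multitask learning.** The model, the reduction to the slope and the theorem are due to Daras et al. [1]. Theirs is the only earlier proof we know. It bounds $S_{t+1}-S_t$ by $\lambda_1(G_{t+1})-\lambda_k(G_t)$ through interlacing, and then applies Gaussian singular value estimates [2, 3].

The discrepancy in Remark 2.5 arises where that proof expands a difference of the form $(1+a)^2-(1-b)^2$ with $2ab$ in place of $2(a+b)$. Choosing a deviation parameter of order $k/t$ repairs the argument and gives an exponent of order $dk^2/t^2$. The repaired argument still needs both interlacing and the singular value estimates.

**Appending a column.** Splitting a Gram matrix into its old block and a border is classical. Chrétien and Darses [4] review the resulting bounds for extreme eigenvalues, and their Proposition 2.2 is the closest predecessor of our Lemma A.1 for $k=1$. Lotfi et al. [5] use this splitting and chi-square laws to study noisy QR factorization.

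Subtracting the $k$-th eigenvalue before taking a trace is a standard way to prove Ky Fan's maximum principle [6]. Bounding an eigenvalue through the Frobenius norm is in the spirit of Wolkowicz and Styan [7]. Our contribution is to combine these devices so that only row norms need a probabilistic estimate.

## 4 Conclusions

The robustness gained from an extra task follows from near-orthonormality of the tasks, checked one row at a time. For Gaussian tasks this is a scalar computation. When $k\le t/2$ it gives the right order of the exponent, because a single unusually long task vector is enough to cause failure. We leave open the smallest dimension at which each added task helps with high probability.

## A Proofs

This appendix contains the entire proof of Theorem 2.3. Write $n=t+1$.

*Proof of Proposition 2.2.* Put $A=W^\top\Gamma-C_t$. The vector $Nx$ is centered with covariance $\sigma^2I_k$, and $\|\Gamma\|_F^2=S_t$. Hence

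$$
t\cdot\overline{\mathrm{MSE}}^{\,t,\sigma^2}(x)=\mathbb E\|A^\top x+\Gamma^\top Nx\|^2=\|A^\top x\|^2+\sigma^2S_t .
$$

If $t=k$, then $A=0$. Otherwise $\|A^\top x\|^2\le\lambda_{k+1}(G_t)\le S_t/k$. ∎

Let $\Pi$ be the orthogonal projection onto $k$ leading eigenvectors of $G_n$, and put $p=\Pi_{nn}=\|\Pi e_n\|^2$. For Theorem 2.3 we only need $p\le1$.

**Lemma A.1 (Adding one task).** *For every task matrix,*

$$
S_t\ge k(1-\Delta)\qquad\text{and}\qquad S_{t+1}-S_t\le3\Delta\sqrt{\frac{p\,t}{t-k+1}} .
$$

*Proof.* The diagonal entries of $G_t$ are at least $1-\Delta$, so $S_t\ge\frac kt\operatorname{tr}G_t\ge k(1-\Delta)$.

Let $\mu=\lambda_k(G_t)$, and let $h$ be the last column of $G_n-I$ with its last entry halved. Then $\|h\|\le\Delta$ and

$$
G_n-\mu I=\begin{pmatrix}G_t-\mu I&0\\0&0\end{pmatrix}+\big(he_n^\top+e_nh^\top\big)+(1-\mu)e_ne_n^\top .
$$

Multiply by $\Pi$ and take traces. The left side gives $S_{t+1}-k\mu$. Since $0\preceq\Pi\preceq I$, the block matrix contributes at most the sum of its positive eigenvalues, which is $S_t-k\mu$. The middle term contributes $2h^\top\Pi e_n\le2\Delta\sqrt p$. Therefore

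$$
S_{t+1}-S_t\le2\Delta\sqrt p+(1-\mu)p .
$$

If $\mu\ge1$ we are done. Otherwise, since $G_t$ has at least $t-k+1$ eigenvalues that are at most $\mu$,

$$
(t-k+1)(1-\mu)^2\le\|G_t-I\|_F^2\le t\Delta^2 .
$$

Substitute this bound on $1-\mu$, and use $p\le\sqrt p$ and $t/(t-k+1)\ge1$. ∎

We recall two chi-square tail bounds. For $|\theta|\le1/4$ we have $\mathbb Ee^{\theta\chi_m^2}=(1-2\theta)^{-m/2}\le e^{m\theta+2m\theta^2}$. Markov's inequality, with $\theta=1/4$ and with $\theta=\pm u/4$, gives

$$
\Pr[\chi_m^2>y]\le2^{m/2}e^{-y/4},\qquad
\Pr\big[|\chi_m^2/m-1|>u\big]\le2e^{-mu^2/8}\quad(0<u\le1). \tag{3}
$$

**Lemma A.2 (Gaussian rows).** *If $C$ has independent $\mathcal N(0,1/d)$ entries and $0<\delta\le1$, then*

$$
\Pr[\Delta>\delta]\le\exp(2t-d\delta^2/16).
$$

*Proof.* Row $i$ of $G_n-I$ has squared norm $(X-1)^2+XY$, where

$$
X=\|c_i\|^2\sim\frac{\chi_d^2}{d},\qquad
Y=\sum_{j\le n,\ j\ne i}\Big\langle\frac{c_i}{\|c_i\|},c_j\Big\rangle^2\sim\frac{\chi_t^2}{d}.
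$$

The law of $Y$ follows by conditioning on $c_i$. If $|X-1|\le3\delta/4$ and $Y\le\delta^2/4$, the squared norm is at most $\frac9{16}\delta^2+\frac7{16}\delta^2=\delta^2$. By (3) and a union bound over the rows,

$$
\Pr[\Delta>\delta]\le(t+1)(2+2^{t/2})e^{-d\delta^2/16}\le e^{2t-d\delta^2/16}.\qquad∎
$$

**Theorem 2.3 (restated).** *For Gaussian tasks with $d\ge1600\,T^3$, statement (2) fails with probability at most $\exp(-dq/800)$. This is $\exp(-\Omega(\sqrt d))$ when $d=\Omega((t/k)^4)$.*

*Proof.* We have $dq\ge d/t^2\ge1600\,t$. By Lemma A.2, the bound $\Delta\le\sqrt q/5$ therefore fails with probability at most $e^{2t-dq/400}\le e^{-dq/800}$. When it holds, Lemma A.1 gives

$$
S_t\ge\frac{4k}5,\qquad S_{t+1}-S_t\le\frac{3k}{5t}. \tag{4}
$$

Thus $R(t)>0$ and

$$
R(t+1)\le\frac tn\Big(1+\frac3{4t}\Big)R(t)=\Big(1-\frac1{4n}\Big)R(t).
$$

By homogeneity we may take $\|x\|=1$. If $\sigma^2\ge4n/k$, then (1) yields

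$$
\overline{\mathrm{MSE}}^{\,t+1,\sigma^2}(x)
\le\Big(1+\frac1{4n}\Big)\Big(1-\frac1{4n}\Big)\sigma^2R(t)
<\sigma^2R(t)\le\overline{\mathrm{MSE}}^{\,t,\sigma^2}(x).
$$

This is (2).

For the last assertion, if $k>t/2$ then $dq\ge d/(4t)\ge d^{2/3}/4$. If $k\le t/2$ then $dq\ge dk^2/(2t^2)$, which is $\Omega(\sqrt d)$ when $d=\Omega((t/k)^4)$. ∎

## B Additional Results

Neither result in this appendix is used in the proof of Theorem 2.3.

**The failure probability.** We make the example of a long task vector precise.

*Proof of Proposition 2.4.* Put $X=\|c_n\|^2$. By Ky Fan's principle [6], $S_{t+1}\ge\sum_{i=1}^kv_i^\top G_nv_i$ for all orthonormal $v_1,\dots,v_k$. Choose $e_n$ and $k-1$ leading eigenvectors of $G_t$, each padded with a zero. This gives

$$
S_{t+1}\ge S_t-\lambda_k(G_t)+X .
$$

If $\lambda_1(G_t)\le1+\eta$, then $\lambda_k(G_t)+S_t/t\le(1+\eta)^2$. So $R(t+1)>R(t)$ on the intersection of the independent events

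$$
E_1=\{\lambda_1(G_t)\le1+\eta\},\qquad E_2=\{X>(1+\eta)^2\}.
$$

There is a set $\mathcal V$ of at most $9^t$ unit vectors such that $\|M\|_{\rm op}\le2\max_{v\in\mathcal V}|v^\top Mv|$ for every symmetric $t\times t$ matrix $M$ [8, Lemmas 5.2 and 5.4]. Take $M=G_t-I$. Each $v^\top G_tv$ has law $\chi_d^2/d$, so (3) and $d\eta^2\ge121t$ give

$$
\Pr[E_1^c]\le2\cdot9^te^{-d\eta^2/32}\le\tfrac12 .
$$

For $E_2$, let $J=[1-\eta,1+\eta]$ and $a=1+8\eta$. Chebyshev's inequality gives $\Pr[X\in J]\ge1-2/(d\eta^2)\ge1/2$. The density of $X$ is $f(y)\propto y^{d/2-1}e^{-dy/2}$. Using $\log a\ge8\eta-32\eta^2$, we get for $y\in J$

$$
\frac{af(ay)}{f(y)}=\exp\Big(\frac d2(\log a-8\eta y)\Big)\ge e^{-20d\eta^2}.
$$

Integrating over $J$ shows that $\Pr[X\in aJ]\ge\frac12e^{-20d\eta^2}$. The event $X\in aJ$ implies $E_2$, because $a(1-\eta)\ge1+3\eta>(1+\eta)^2$. Hence $\Pr[E_1\cap E_2]\ge\frac14e^{-20d\eta^2}$. The claim about large $\sigma$ follows from (1). ∎

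**Quadratic dimension suffices.** The weight $p$ in Lemma A.1 has mean $k/n$. Estimating it, instead of using $p\le1$, saves a factor of $t$ in the dimension.

**Theorem B.1.** *If $C$ has independent $\mathcal N(0,1/d)$ entries and $d\ge5200\,t^2$, then (2) holds with probability at least $1-2\exp(-dq/5200)$.*

*Proof.* Put $s=dq/5200$, so that $s\ge k$, and define $\delta>0$ by $\delta^2=16(2t+s)/d$. Then $\delta^2\le48/5200<1/25$. Lemma A.2 gives $\Pr[\Delta>\delta]\le e^{-s}$.

The matrix $G_n$ has distinct eigenvalues almost surely, and its law is invariant under orthogonal conjugation. So $\Pi$ is a uniformly random projection of rank $k$. As in the usual analysis of random projections [9], $p$ has the law of $B=(g_1^2+\dots+g_k^2)/\|g\|^2$, where $g\sim\mathcal N(0,I_n)$. The ratio $B$ is independent of $\|g\|^2$, whose mean is $n$. By Jensen's inequality,

$$
\mathbb Ee^{np/4}\le\mathbb Ee^{\|g\|^2B/4}=2^{k/2}.
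$$

Hence $\Pr[np>6s]\le2^{k/2}e^{-3s/2}\le e^{-s}$.

Outside these two exceptional events, $\Delta\le1/5$ and

$$
p\Delta^2\le\frac{16(2tp+sp)}d\le\frac{16\cdot13s}{d}=\frac q{25}.
$$

Lemma A.1 again gives (4), and (2) follows as before. ∎

For any fixed $c>0$, the hypothesis $d\ge cT^3$ implies $d\ge5200\,t^2$ once $d$ is large enough. So the conclusions of Remark 2.5 hold for every constant in $d=\Omega(T^3)$.

## C Limitations

We have not optimized the numerical constants. When $k$ is close to $t$, our exponent is smaller than that of the repaired spectral argument of Section 3, by a factor of order $t/(t-k+1)$. Under $d=\Omega(T^3)$ it is still $\Omega(d^{2/3})$ there, which exceeds the exponent stated in [1]. Like the theory in [1], our results concern the exact SVD solution of a linear model under additive noise.
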